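# Identification Without Exploration for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven controllers for control-affine systems are often trained on closed-loop data. A deterministic feedback pairs each state with a single input, so separating drift from actuation appears to require exploration. We determine what such data reveal, both in the RBF kernel model and in a larger nonparametric class containing manipulator dynamics. The identifiable inputs form the affine hull of the *complex branches* of the feedback law. At identifiable inputs that are never applied, the minimax error from $N$ samples is $N^{-1/2}\exp(\Theta(\log N/\log\log N))$. We then prove that, for almost every quadratic cost, a controller that optimizes over a curved, state-dependent constraint has enough branches to identify the whole model. With two or more inputs, the robust second-order cone controller of certificate function control therefore identifies the model by itself, while the certainty-equivalent controller does not. As a consequence, episodic retraining of the robust controller satisfies every constraint and has nearly optimal regret $T^{1/2+o(1)}$, without input noise or optimism.

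## 1 Introduction

A model used for control must predict the effect of inputs that have not been tried. Its training data, however, often come from a feedback $u=\pi(x)$. For a system $\dot x=f(x)+g(x)u$, these data show only the sum $f+g\pi$. Perturbing the input would separate the two terms, but deliberate perturbations are unwelcome in safety-critical systems.

This difficulty accompanies the control-affine kernel models of Castañeda et al. (2021) and their random feature (RF) versions due to Kazemian et al. (2024). The latter train on closed-loop episodes and ask for a principled approach to data acquisition. Umlauft and Hirche (2020) describe the separation of $f$ from $g$ as underdetermined and suggest adding open-loop data. Castañeda et al. (2022) interrupt their robust controller to probe a safe direction.

Positive results are known for models with finitely many parameters. Linear systems can be identified under nonlinear or switching feedback (Gustavsson et al., 1977), and finite dictionaries under a rank condition (Wu, 2026). Analytic dictionaries can be identified using random inputs (Musavi et al., 2024; Boullé et al., 2026). In a nonparametric model the drift term can approximate $g\pi$ arbitrarily well, so rank conditions give no estimate.

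Our starting point is that one feedback law can contain several experiments. Suppose $a$ and $b$ are entire functions and $a(x)+b(x)\sqrt{1+x^2}=0$ on an interval. Continuing this identity around $x=i$ gives $a(x)-b(x)\sqrt{1+x^2}=0$, and hence $a=b=0$. Data from the feedback $\sqrt{1+x^2}$ thus also describe its second branch, which was never applied.

In Section 3 we show that this mechanism accounts for all identifiability under algebraic feedback, and that it is statistically almost free. We then prove that optimization-based controllers with curved constraints have enough branches to span the input space. Section 4 applies the results to control certificate functions (CCFs). To our knowledge, these are the first guarantees for recovering both drift and actuation nonparametrically from a single deterministic feedback. They are asymptotic, and they need analytic dynamics: we show that smoothness alone is not enough.

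## 2 Problem Setting and Preliminaries

Let $\mathcal X\subset\mathbb R^n$ be bounded, open and connected. For an input $u\in\mathbb R^m$, write $y=[u^\top~1]^\top$. A control-affine function has the form $h_v(x,u)=v(x)^\top y$. We study the modelling problem of Kazemian et al. (2024) when the inputs come from a feedback.

**Definition 1 (Closed-loop modelling problem).** Estimate a control-affine function $h$ from the data
$$x_t\in\mathcal X,\qquad u_t=\pi(x_t),\qquad z_t=h(x_t,u_t)+\eta_t,\qquad t=1,\dots,N.$$
Given $x_t$ and the earlier samples, $\eta_t$ is centered and $\varsigma$-sub-Gaussian. The states *cover* $\mathcal X$ in the following sense. There are $L,\kappa>0$ such that, for every $t$ and every cube $Q\subset\mathcal X$, one of $x_{t+1},\dots,x_{t+L}$ lies in $Q$ with probability at least $\kappa\operatorname{vol}(Q)$, given the first $t$ samples.

Coverage holds, for instance, for trajectories of fixed length whose initial states have a density bounded below. Our lower bounds hold already in the *independent design*, where the states are i.i.d. uniform and the noise is $\mathcal N(0,\varsigma^2)$.

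**Example 1.** If $h$ is a coordinate of $f(x)+g(x)u$, the problem is system identification. If $h=\nabla V^\top(f+gu)$ for a known function $V$, the problem is to learn the derivative of a certificate.

Throughout, $C$ and $c$ are positive constants independent of the sample size. We write
$$r_N(C)=N^{-1/2}\exp\Big(\frac{C\log N}{\log\log N}\Big)=N^{-1/2+o(1)}.$$
Powers of $\log N$ can be absorbed by enlarging $C$.

### 2.1 Kernel Regression

Let $k(x,x')=e^{-\|x-x'\|^2/\gamma}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the affine dot product (ADP) kernel $k(x,x')\,y^\top y'$ (Castañeda et al., 2021). By Steinwart et al. (2006), its elements are the functions $h_v$ with
$$v(x)=e^{-x^\top x/\gamma}\sum_{\alpha\in\mathbb N^n}v_\alpha x^\alpha,\qquad \|h_v\|_{\mathcal H}^2=\sum_\alpha\|v_\alpha\|^2\,\alpha!\,(\gamma/2)^{|\alpha|}<\infty. \tag{1}$$
By Cauchy–Schwarz, $\|v(x)\|\le\|h_v\|_{\mathcal H}\,e^{2\|x\|^2/\gamma}$ on $\mathbb C^n$.

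Let $\mu_N$ and $\sigma_N$ be the Gaussian process (GP) posterior mean and standard deviation, with a fixed regularization parameter $\lambda>0$. Then
$$\sigma_N(x,u)=\sup\Big\{h'(x,u):\ \|h'\|_{\mathcal H}^2+\lambda^{-1}\sum_{t\le N}h'(x_t,u_t)^2\le1\Big\}. \tag{2}$$
Put $\Gamma_N=\log\det(I+K_N/\lambda)$, where $K_N$ is the Gram matrix, and fix $\delta\in(0,1)$. If $\|h\|_{\mathcal H}\le B$, then with probability at least $1-\delta$, for all $N,x,u$,
$$|\mu_N-h|\le\beta_N\sigma_N,\qquad\beta_N=B+\varsigma\lambda^{-1/2}\sqrt{\Gamma_N+2\log(1/\delta)}. \tag{3}$$
This holds for adaptively chosen data (Abbasi-Yadkori, 2012). For bounded states and inputs, $\Gamma_N=O(\log^{n+1}N)$. This follows from the RBF bound of Srinivas et al. (2010) and subadditivity over the $m+1$ channels. None of these facts says whether $\sigma_N(x,u)$ tends to zero when $u\ne\pi(x)$.

### 2.2 Algebraic Feedback

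For $\rho\in\{1,2\}$, let $\mathcal E_\rho$ be the ring of entire functions on $\mathbb C^n$ that are real on $\mathbb R^n$ and bounded by $Ce^{C\|x\|^\rho}$ for some $C$. Polynomials, trigonometric polynomials and random Fourier models lie in $\mathcal E_1$. RBF posterior means and variances have coefficients in $\mathcal E_2$.

**Definition 2 (Algebraic feedback).** Let $\pi:\mathcal X\to\mathbb R^m$ be bounded, measurable, and continuous on an open subset of full measure. It is *algebraic of order $\rho$* if each coordinate satisfies $P_i(x,\pi_i(x))=0$ for a nonzero polynomial $P_i(x,\cdot)$ with coefficients in $\mathcal E_\rho$.

**Example 2.** Let $\pi(x)=S(d(x))$ be bounded, with $S$ semialgebraic and $d\in\mathcal E_\rho^q$. This includes the unique solution of any quadratic or cone program with data $d(x)$. Such a feedback is algebraic. Indeed, the domain of $S$ splits into finitely many semialgebraic cells, on each of which $S_i$ is continuous and is a root of a polynomial $P(d,\cdot)\not\equiv0$ (Bochnak et al., 1998, Chapter 2). Take the product of these polynomials over the cells visited by $d$. The cell containing $d(x)$ is locally constant outside the zero set of a nonzero analytic function.

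## 3 Identifiability from Feedback Data

We first define the branches of a feedback. Next we show that they determine what can be estimated, and at what rate. Finally, we study the branches of optimization-based controllers.

### 3.1 Branches of a Feedback

**Lemma 3.** For every algebraic feedback $\pi$ there is a proper analytic set $\Sigma\subset\mathbb C^n$ with the following property. Continue $\pi$, from the open sets where it is analytic, along all paths in $\mathbb C^n\setminus\Sigma$. At each $x\notin\Sigma$ this gives finitely many values $\pi^{(1)}(x),\dots,\pi^{(r)}(x)\in\mathbb C^m$. Their number and the dimension of their affine hull do not depend on $x$.

**Definition 4 (Branch hull).** For real $x\notin\Sigma$, the *branch hull* $\mathcal A_\pi(x)$ is the set of real points in the complex affine hull of $\pi^{(1)}(x),\dots,\pi^{(r)}(x)$. The feedback is *self-exciting* if $\mathcal A_\pi(x)=\mathbb R^m$.

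A polynomial or rational feedback has a single branch. The scalar feedbacks $\sqrt{1+x^2}$ and $\max(0,x)$ on $(-1,1)$ have two branches each and are self-exciting.

### 3.2 Estimation Guarantees

**Theorem 5 (Identifiable inputs).** Let $\pi$ be an algebraic feedback, $x\in\mathbb R^n\setminus\Sigma$, $u\in\mathbb R^m$ and $B>0$. There are $C,c>0$ such that the following hold for all large $N$.

(a) If $u\in\mathcal A_\pi(x)$ and $\|h\|_{\mathcal H}\le B$, then with probability at least $1-\delta-1/N$,
$$\sigma_N(x,u)+|\mu_N(x,u)-h(x,u)|\le r_N(C)\,\|y\|.$$
If $\pi$ is self-exciting, this holds simultaneously for all $u\in\mathbb R^m$ and all $x$ in any fixed compact subset of $\mathbb R^n$.

(b) If $u\notin\mathcal A_\pi(x)$, there is $v\in\mathcal E_2^{m+1}$ such that $h_v(x,u)\neq0$ and $h_v(x',\pi(x'))=0$ for almost every $x'\in\mathcal X$. If $\pi$ has order 1, one can take $h_v\in\mathcal H$. In the independent design, $h$ and $h+h_v$ generate the same data.

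(c) Suppose $\pi$ is analytic near $x\in\mathcal X$ and $u\ne\pi(x)$. In the independent design, every estimator of $h(x,u)$ has error at least $r_N(c)$ with probability at least $1/4$, for some $h$ with $\|h\|_{\mathcal H}\le B$.

Ordinary kernel regression therefore attains the optimal rate, up to the constant in $r_N$, and it never computes a branch. Analytic continuation normally turns an error $\varepsilon$ into a small power of $\varepsilon$ (Trefethen, 2020). We avoid this loss by combining the branches into a single entire function, whose growth lets us feed the continuation estimate back into itself. The phenomenon is related to the theorem of Gonchar (1972) that functions with very fast rational approximations are single-valued. Full proofs are in Appendix A.

The guarantee extends to random features, and to dynamics outside $\mathcal H$. Define
$$\mathcal M_B=\big\{h_p/q:\ p\in\mathcal E_2^{m+1},\ q\in\mathcal E_2,\ \|p(x)\|+|q(x)|\le Be^{B\|x\|^2}\text{ on }\mathbb C^n,\ q\ge1\text{ on }\mathcal X\big\}.$$
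For large $B$ this class contains the unit ball of $\mathcal H$ and the function in part (b). It also contains the functions of Example 1 for a frictionless rigid manipulator and polynomial $V$. In that case $q$ is a multiple of the determinant of the mass matrix.

**Proposition 6 (Random features and manipulators).** For $x\in\mathcal X$, the bounds on $|\mu_N-h|$ in Theorem 5(a) also hold for:

(i) ridge regression on the ADP random Fourier basis of Kazemian et al. (2024), when $\|h\|_{\mathcal H}\le B$ and each channel has $D\ge c_0N$ features drawn independently of the data, for a fixed $c_0>0$;

(ii) least squares over $\mathcal M_B$, when $h\in\mathcal M_B$.

Smoothness cannot replace analyticity. If $\pi$ is smooth near $x$ and $\chi$ is a bump function supported there, then $\chi(x')(u_i-\pi_i(x'))$ is a smooth control-affine function that vanishes on all the data.

### 3.3 Curved Constraints Are Self-Exciting

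Fix a desired input $u_d\in\mathcal E_2^m$ and consider the costs
$$J(x,u)=\tfrac12(u-u_d(x))^\top R\,(u-u_d(x))+\ell^\top(u-u_d(x)),\qquad R\succ0,\ \ell\in\mathbb R^m.$$
"Almost every cost" refers to Lebesgue measure on $(R,\ell)$. Let $F(x,u)$ be a polynomial in $u$ with coefficients in $\mathcal E_2$. Call a real point of $\{F=0\}$ *curved* if $\nabla_uF\ne0$ there and $\nabla^2_uF$ is positive definite on $(\nabla_uF)^\perp$.

**Theorem 7 (Self-excitation).** Let $m\ge2$, and fix $F$ and $u_d$. For almost every cost the following holds. Suppose an algebraic feedback $\pi$ is continuous on some open ball in $\mathcal X$. Suppose that at each $x$ in this ball, $(x,\pi(x))$ is a curved point and $\pi(x)$ locally minimizes $J(x,\cdot)$ subject to $F(x,\cdot)\le0$. Then either $\pi-u_d$ is constant on the ball, or $\pi$ is self-exciting.

The hypothesis is local, so other constraints may be active elsewhere. The cost needs only one arbitrarily small random perturbation at design time. The resulting controller is a fixed deterministic function of the state.

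Besides the minimizer, the optimality conditions have other complex solutions (Draisma et al., 2016). We show that those on the same component of the constraint surface are all branches of $\pi$, and that they span the input space. Varying the *cost* permutes these solutions two-transitively, and a fold exchanges two of them. This part follows the method of Harris (1979). A controller can only vary the *state*, on which the problem depends transcendentally. We transfer the conclusion from cost to state by a separate analyticity argument in the style of Hartogs and Siciak (1969).

## 4 Case Study: Certificate Function Control

**Background.** A CCF controller enforces $H(x,u):=\dot V(x,u)+\alpha(V(x))\le0$, for a certificate $V$ and a comparison function $\alpha$ (Taylor et al., 2021). When $H$ is uncertain, the robust controller of Castañeda et al. (2021) solves a second-order cone program
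$$\pi(x)=\arg\min_uJ(x,u)\quad\text{s.t.}\quad\xi(x)^\top y+\sqrt{y^\top G(x)\,y}\le0. \tag{SOCP}$$
The first term estimates $H$ and the second is a confidence width. Setting $G=0$ gives the certainty-equivalent quadratic program (QP). We assume that $\xi$ and $G$ have entries in $\mathcal E_2$, after multiplying by a positive denominator if necessary. We also assume strict feasibility at every $x\in\overline{\mathcal X}$. For a Lyapunov certificate, this requires excluding a neighborhood of the equilibrium or relaxing the constraint by a constant.

**Corollary 8 (Robust versus certainty-equivalent control).** Let $m\ge2$.

(a) If $G\succ0$ on $\overline{\mathcal X}$, then for almost every cost, either $\pi-u_d$ is constant on $\mathcal X$ or $\pi$ is self-exciting.

(b) If $G=0$, then for every cost the branch hull has dimension at most one, so $\pi$ is not self-exciting.

Thus the confidence width, which is introduced for safety, also supplies excitation. The warm-start data of Kazemian et al. (2024) come from one QP with two inputs, so no amount of such data determines the model. This is consistent with their experiments, which collect further episodes with updated controllers.

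The restriction to almost every cost cannot be removed. If $R=I$, $G=I$ and $u_d=\ell=0$, then $\pi(x)$ is parallel to the vector of the first $m$ entries of $\xi(x)$, and so are all its branches.

**Episodic learning.** Write $H=\tilde H+h$. Here $\tilde H$ is known, continuous and control-affine, and $\|h\|_{\mathcal H}\le B$. Run $T$ steps in episodes of length $N=\lceil\sqrt T\rceil$.

The first episode uses a fixed controller $\pi_1$ of the form (SOCP), with $G\succ0$ and $\pi_1-u_d$ nonconstant. We require it to be *sound*: its constraint function is at least $q(x)H(x,u)$ for a positive continuous $q$. The prior bound $\tilde H+B\|y\|$ is sound, for example. Each later episode minimizes $J$ subject to
$$\tilde H(x,u)+\mu_s(x,u)+\beta_s\sigma_s(x,u)\le0, \tag{4}$$
where $s$ is the number of samples from earlier episodes.

We assume that all states lie in $\mathcal X$, and that they cover $\mathcal X$ during the first episode. Let $\pi^*$ be the oracle controller, which minimizes $J$ subject to $H\le0$. We measure regret along the visited states:
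$$\mathrm{Reg}_T=\sum_{t\le T}\big[J(x_t,u_t)-J(x_t,\pi^*(x_t))\big].$$

**Theorem 9 (Learning without exploration).** Let $m\ge2$. For almost every cost and all large $T$, with probability at least $1-\delta-1/N$:

(a) every program (4) is feasible, and $H(x_t,u_t)\le0$ for all $t\le T$;

(b) every controller after the first is within $r_N(C)$ of $\pi^*$, uniformly on $\mathcal X$;

(c) $\mathrm{Reg}_T\le\sqrt T\exp(C\log T/\log\log T)$.

Conversely, take the independent design with $\|h\|_{\mathcal H}<B$, and suppose the oracle has a positive multiplier on an open set. Consider any algorithm that satisfies all $T$ constraints with probability at least $3/4$ for every residual of norm at most $B$. For large $T$, its regret at $h$ is at least $c\sqrt T$ with probability at least $1/2$.

Algorithms for safe linear bandits obtain sublinear regret through an exploration phase (Amani et al., 2019) or optimism (Pacchiano et al., 2021). Here the learner only solves the robust program and retrains.

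## 5 Conclusion

For analytic control-affine systems, closed-loop data determine the model on the affine hull of the branches of the feedback, at a nearly parametric rate. Curved constraints generically make this hull the whole input space. This gives a justification for episodic data collection, provided the data come from the robust controller.

Our constants are not explicit. They depend on the location of the branch points and may be very large, so the results do not show that exploration is useless at practical sample sizes. It would be valuable to choose costs that make these constants small. Other open questions concern the bias of finite-difference labels and data from a single noiseless trajectory.

## Appendix A. Omitted Proofs

We write $\|\phi\|_S$ for the supremum of $\|\phi\|$ on a set $S$. We use the classical two-constants theorem in the following form. It applies because subsets of $\mathbb R^p$ of positive measure are not pluripolar (Klimek, 1991).

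**Fact (Two constants).** Let $\mathcal Y$ be a connected complex manifold of dimension $p$. Let $E\subset\mathcal Y$ be relatively compact and contain, in some chart, a subset of $\mathbb R^p$ of positive measure. For each compact $K\subset\mathcal Y$ there are a compact $K'\supset K\cup E$, a constant $C$ and $\omega\in(0,1)$ such that every holomorphic $\phi$ on $\mathcal Y$ satisfies
$$\|\phi\|_K\le C\,\|\phi\|_E^{\omega}\,\|\phi\|_{K'}^{1-\omega}. \tag{5}$$
The inequality remains true if $\omega$ is decreased.

### A.1 Proof of Lemma 3

Replace each $P_i$ by its square-free part over the fraction field of $\mathcal E_\rho$, and clear denominators. The new polynomials still vanish at $\pi_i(x)$ outside the zero set of some nonzero $a_0\in\mathcal E_\rho$. Let $a$ be the product of $a_0$, their leading coefficients and their discriminants.

Tuples of roots form a finite covering of $\{a\ne0\}\subset\mathbb C^n$. Let $\mathcal X_0\subset\mathcal X$ be an open set of full measure on which $a\ne0$ and $\pi$ is continuous. There $\pi$ is a continuous section of the covering, so it is analytic. Let $\mathcal Y$ be the union of the components that meet its graph. The fibers of $\mathcal Y$ are the branches $\pi^{(1)},\dots,\pi^{(r)}$.

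Choose $s\in\mathbb R^m$ so that the numbers $\zeta_j=a\,s^\top\pi^{(j)}$ are distinct at some point. Let $Y$ be the matrix with columns $[\pi^{(j)\top}~1]^\top$, and let $W$ be the Vandermonde matrix with rows $[1~\zeta_j\cdots\zeta_j^{r-1}]$. Define
$$\Pi(x)=a(x)\,Y(x)\,W(x). \tag{6}$$

Both $\Pi$ and $(\det W)^2$ are symmetric in the branches, so they are single-valued. A root $t$ of $\sum_{j\le d}p_jt^j$ satisfies $|p_dt|\le\sum_j|p_j|$, so $\|a\pi^{(j)}\|\le Ce^{C\|x\|^\rho}$. By Riemann's extension theorem, $\Pi$ and $(\det W)^2$ are entire. Each component of $\mathcal Y$ contains a real point and is therefore invariant under conjugation. Hence the entries of $\Pi$ lie in $\mathcal E_\rho$.

Let $\Sigma$ be the zero set of the product of $a$, $(\det W)^2$ and a nonzero minor of $\Pi$ of maximal size. Removing the points above $\Sigma$ does not disconnect any component of $\mathcal Y$, and we remove them from now on. Off $\Sigma$, the matrix $\Pi$ has constant rank and the same column space as $Y$. This proves the lemma. It also shows that, for real $x\notin\Sigma$,
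$$u\in\mathcal A_\pi(x)\iff y\in\operatorname{range}\Pi(x). \tag{7}$$

### A.2 A Stability Lemma

**Lemma 10.** Fix $B'>0$ and a compact $K\subset\mathbb C^n$. For large $N$, the following holds on an event of probability at least $1-1/N$ that depends only on the states. Every $v\in\mathcal E_2^{m+1}$ with
$$\|v(x)\|\le e^{B'\|x\|^2}\ \text{ on }\mathbb C^n,\qquad\sum_{t\le N}h_v(x_t,u_t)^2\le1$$
satisfies $\|\Pi^\top v\|_K\le r_N(C)$. If $\pi$ is self-exciting, then also $\|v\|_K\le r_N(C)$.

*Proof.* Let $\phi$ be the holomorphic function $h_v$ restricted to $\mathcal Y$.

**1. From samples to cubes.** For each component of $\mathcal Y$, fix a closed cube $Q\subset\mathcal X_0\setminus\Sigma$ over which the graph of $\pi$ lies in that component. Take $Q$ so small that $\pi$ is holomorphic near the concentric closed polydisc of twice its half-width. On this polydisc, $\phi(x,\pi(x))$ is bounded uniformly in $v$. Its Taylor polynomial $p$ of degree $k=\lceil\log_2N\rceil$ therefore has error at most $C/N$ on $Q$.

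Markov's polynomial inequality gives $\|\nabla p\|_Q\le Ck^2\|p\|_Q$. We can thus split $Q$ into $O(k^{2n})$ equal subcubes, independently of $v$, on each of which $p$ varies by at most $\|p\|_Q/2$.

Divide time into windows of length $L$. By coverage, the number of visits to a subcube stochastically dominates a binomial variable with mean at least $cNk^{-2n}$. By Chernoff's inequality and a union bound, all subcubes receive at least $cNk^{-2n}/2$ samples with probability at least $1-1/N$.

On this event, each subcube contains a sample with $|\phi|\le Ck^n/\sqrt N$. Apply this to the subcube where $|p|$ is largest. We obtain
$$|\phi(x,\pi(x))|\le\varepsilon:=C(\log N)^n/\sqrt N\qquad\text{on every }Q.$$

**2. A doubling inequality.** Put $\Lambda=\log(1/\varepsilon)$. Fix a closed ball in $\mathbb C^n\setminus\Sigma$ of radius $\varrho_0$. Let $g$ be an entire vector function with $\|g(x)\|\le Ce^{C\|x\|^2}$, and let $M(\varrho)$ be the maximum of $\|g\|$ on the concentric ball of radius $\varrho$. For fixed $\varrho>\varrho_0$, Hadamard's three circles theorem gives
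$$M(\varrho)\le M(\varrho_0)^{1-\tau}M(\sqrt\Lambda)^\tau,\qquad\tau=\frac{\log(\varrho/\varrho_0)}{\log(\sqrt\Lambda/\varrho_0)}\le\frac C{\log\Lambda}.$$
Since $M(\sqrt\Lambda)\le e^{C\Lambda}$ and $\varepsilon=e^{-\Lambda}$, it follows that
$$M(\varrho)\le\max\{M(\varrho_0),\varepsilon\}\,e^{C\Lambda/\log\Lambda}. \tag{8}$$

**3. Continuation without loss of exponent.** Take $g=\Pi^\top v$. By (6), $g(x)$ is the image under $aW^\top$ of the vector of values of $\phi$ on the fiber over $x$. This matrix and its inverse are bounded on compact sets avoiding $\Sigma$.

Apply (5) on each component of $\mathcal Y$. Take $E$ to be the graph over its cube, and take the compact set to be the part lying over the ball of radius $\varrho_0$. For a fixed sufficiently large $\varrho_1$, this gives
$$M(\varrho_0)\le C\varepsilon^\omega M(\varrho_1)^{1-\omega}.$$
If $M(\varrho_0)>\varepsilon$, substitute (8) on the right and divide by $M(\varrho_0)^{1-\omega}$. The result is $M(\varrho_0)^\omega\le C\varepsilon^\omega e^{C\Lambda/\log\Lambda}$. In either case $M(\varrho_0)\le r_N(C)$, and (8) extends the bound to $K$.

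If $\pi$ is self-exciting, then $\Pi$ has full row rank on the ball, so $\|v\|\le C\|g\|$ there. Applying (8) to $v$ proves the last claim. ∎

### A.3 Proof of Theorem 5

**(a)** After division by a constant, every function in the supremum (2) satisfies the hypotheses of Lemma 10. If $u\in\mathcal A_\pi(x)$, then (7) gives $|h_v(x,u)|\le C\|\Pi(x)^\top v(x)\|\,\|y\|$. Hence $\sigma_N(x,u)\le r_N(C)\|y\|$. In the self-exciting case, use $|h_v|\le\|v\|\,\|y\|$ instead. The error bound follows from (3), since $\beta_N$ is polylogarithmic in $N$.

**(b)** Let $d$ be the rank of $\Pi$ off $\Sigma$, which is its maximal rank. Choose $d$ columns that are independent at $x$, and call the resulting matrix $\Pi_0$. By (7), some minor of size $d+1$ of $[\Pi_0(x)~~y]$ is nonzero.

Regard this minor as a function of both the state and $y$. It has the form $h_v$ with $v\in\mathcal E_\rho^{m+1}$. It vanishes at $(x',\pi(x'))$ for all $x'\in\mathcal X_0\setminus\Sigma$, because all $d+1$ columns then lie in the range of $\Pi(x')$.

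If $\rho=1$, Cauchy's estimates bound the Taylor coefficients of $v$ of degree $j\ge1$ by $C(C/j)^j$. By (1), the function $e^{-x'^\top x'/\gamma}h_v$ then belongs to $\mathcal H$.

**(c)** The space $\mathcal H$ is invariant under translations of the state, so assume $x=0$. Choose $i$ with $u_i\ne\pi_i(0)$, and let $T_k$ be the Taylor polynomial of $\pi_i$ of degree $k$ at $0$. There is a constant $A$ such that
$$|\pi_i(x')-T_k(x')|\le(A\|x'\|)^k\qquad\text{for all }x'\in\mathcal X,\ k\ge1.$$
Near $0$ this is the Taylor remainder bound. Elsewhere it follows from boundedness of $\pi_i$ and Cauchy's estimates for $T_k$.

Let $\mathcal X$ lie in the ball of radius $\varrho$. Choose an integer $l$ such that $As\,e^{-ls^2/\varrho^2}\le1/e$ for all $s\ge0$. Define
$$h_k(x',u')=e^{-\|x'\|^2/\gamma}\,\big(1-\|x'\|^2/\varrho^2\big)^{lk}\,\big(u_i'-T_k(x')\big).$$
Then $|h_k|\le e^{-k}$ on the graph of $\pi$, while $h_k(0,u)=u_i-\pi_i(0)$. The polynomial factors have degree $O(k)$ and coefficients of size $e^{O(k)}$. By (1), $\|h_k\|_{\mathcal H}\le e^{Ck\log k}$ for large $k$.

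Take $k=\lfloor c_1\log N/\log\log N\rfloor$ and $h'=c_2N^{-1/2}e^kh_k$. For small $c_1$ and $c_2$ we have $\|h'\|_{\mathcal H}\le B$. The data distributions under $0$ and $h'$ have Kullback–Leibler divergence at most $c_2^2/(2\varsigma^2)$, so their total variation distance is at most $1/2$. On the other hand, $|h'(0,u)|\ge2r_N(c)$ for $c<c_1$ and large $N$. Le Cam's two-point argument proves the claim. ∎

### A.4 Proof of Proposition 6

**(i)** Channel $i$ uses the basis
$$\psi_i(x)=\sqrt{2/D}\,\big(\sin\vartheta_{ij}^\top x,\ \cos\vartheta_{ij}^\top x\big)_{j\le D/2},\qquad\vartheta_{ij}\sim\mathcal N(0,2I/\gamma)\text{ independent},$$
and the model is $\sum_iy_i\,w_i^\top\psi_i(x)$. For complex $x$,
$$\|\psi_i(x)\|^2\le e^{8\|x\|^2/\gamma}\cdot\frac2D\sum_je^{\gamma\|\vartheta_{ij}\|^2/8}.$$
The last factor has expectation $2^{n/2}$.

Write $h=h_v$. The spectral representation of $k$ gives $v_i(x)=\mathbb E[a_i(\vartheta)^\top(\sin\vartheta^\top x,\cos\vartheta^\top x)]$, with $\sum_i\mathbb E\|a_i\|^2\le B^2$. As in Rahimi and Recht (2008), let $w^*$ have entries $\sqrt{2/D}\,a_i(\vartheta_{ij})$. Let $\Phi$ be the feature matrix, and let $b$ be the vector of values $h(x_t,u_t)$ minus $\Phi w^*$. Taking expectations over the features,
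$$\mathbb E\|w^*\|^2\le B^2,\qquad\mathbb E\|b\|^2\le CN/D,\qquad\mathbb E\,\hat\Gamma\le\Gamma_N,$$
where $\hat\Gamma=\log\det(I+\Phi\Phi^\top/\lambda)$ and the last bound uses concavity. By Markov's inequality, with probability $1-\delta/2$ all these random quantities are at most $C/\delta$ times their bounds.

Let $A=\Phi^\top\Phi+\lambda I$. The ridge solution satisfies
$$\|\hat w-w^*\|_A\le\|\Phi^\top\eta\|_{A^{-1}}+\|b\|+\sqrt\lambda\,\|w^*\|.$$
With probability $1-\delta/2$, the first term on the right is at most $\varsigma(\hat\Gamma+2\log(2/\delta))^{1/2}$ (Abbasi-Yadkori, 2012). Hence $\|\hat w\|$ and $\sum_t(\hat h-h)^2(x_t,u_t)$ are both polylogarithmic in $N$. After division by a polylogarithmic factor, $\hat h-h$ satisfies the hypotheses of Lemma 10. Conclude as in Theorem 5(a).

**(ii)** A least squares solution $\hat h=h_{\hat p}/\hat q$ exists by Montel's theorem. On $\mathcal X$, every admissible $p$ and $q$ is within $c/N$ of its Taylor polynomial of degree $O(\log N)$. So, for bounded inputs, the class has a uniform $1/N$-cover of size $\mathcal N$ with $\log\mathcal N=O(\log^{n+1}N)$.

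For a bounded class containing $h$, Russo and Van Roy (2013, Proposition 2) give
$$\sum_t(\hat h-h)^2(x_t,u_t)\le C\log(N\mathcal N/\delta)$$
with probability $1-\delta$. Write $h=h_p/q$. Then $\hat h-h=h_v/(q\hat q)$, where $v=q\hat p-\hat qp$ is entire with uniformly bounded growth. Since $1\le q\hat q\le C$ on $\mathcal X$, Lemma 10 applies to $v$ after polylogarithmic scaling. Conclude as before. ∎

### A.5 Proof of Theorem 7

Use the variable $w=u-u_d(x)$, and write the constraint as $F(x,w)$. The cost is now independent of $x$. We allow its parameter $\theta=(R,\ell)$ to range over $\mathbb C^p$, where $p=m(m+3)/2$. Up to additive constants, these costs are all polynomials of degree at most two. This family is preserved by affine changes of $w$.

**1. The covering of critical points.** Consider the equations
$$F(x,w)=0,\qquad Rw+\ell+\nu\nabla_wF(x,w)=0.$$
Let $\mathcal J$ be their Jacobian determinant in $(w,\nu)$. A solution is *nondegenerate* if $\mathcal J\ne0$. In that case $\nabla_wF\ne0$, so $w$ determines $\nu$.

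Add an unknown $\iota$ and the equation $\iota\mathcal J=1$. The coefficients lie in the integral domain $\mathcal R$ of polynomials in $\theta$ with entire coefficients in $x$. Over the algebraic closure of its fraction field, the system has an invertible Jacobian at every solution, so it has finitely many solutions. Its ideal therefore contains a nonzero univariate polynomial in each unknown. After clearing denominators, these polynomials lie in the ideal generated over $\mathcal R$, so they vanish on the solutions for every $(x,\theta)$.

Let $\Delta(x,\theta)\not\equiv0$ be the product of their leading coefficients. Over $\{\Delta\ne0\}$, the unknowns $w,\nu,\iota$ are locally bounded. By the implicit function theorem, the nondegenerate solutions form a finite covering of this set. Moreover, $\Delta w$ is bounded over every bounded subset of $\mathbb C^{n+p}$.

Fix $x_0\in\mathbb Q^n$ such that $\Omega=\{\theta:\Delta(x_0,\theta)\ne0\}$ is nonempty. Then $\Omega$ is connected and dense. Let $Z_\theta$ be the fiber over $(x_0,\theta)$. Call $I\subset Z_\theta$ *stable* if it is mapped to itself by continuation along every loop at $x_0$ in $\{x:\Delta(x,\theta)\ne0\}$.

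**2. Stable sets stay stable when the cost varies.** We claim that for almost every real $\theta\in\Omega$, transporting a stable subset of $Z_\theta$ along any path in $\Omega$ gives a stable set.

The pairs $(\theta,I)$ with $I\subset Z_\theta$ form a finite covering $\tilde\Omega$ of $\Omega$. For $x$ near $x_0$, continue the points of $I$ to functions $w(x)$, and put
$$\chi(x;\theta,I)=\prod_{w\in I}\Delta(x,\theta)\,\big(s_0+s^\top w(x)\big).$$
We view this as the vector of coefficients of a polynomial in the indeterminates $(s_0,s)$.

If $I$ is stable, then $\chi$ is single-valued and locally bounded in $x$, so it extends to an entire function. Conversely, if $\chi$ is entire, then loops preserve it. They therefore preserve its set of linear factors, so $I$ is stable. Thus, writing $\chi_\alpha(\theta,I)$ for the Taylor coefficients at $x_0$,
$$I\text{ is stable}\iff\|\chi_\alpha(\theta,I)\|^{1/|\alpha|}\to0\ \text{ as }|\alpha|\to\infty. \tag{9}$$

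Each $\chi_\alpha$ is holomorphic on $\tilde\Omega$. On any compact subset, Cauchy's estimates give $\|\chi_\alpha\|\le C^{|\alpha|+1}$.

Suppose a component of $\tilde\Omega$ contains stable pairs over a set of real $\theta$ of positive measure. By Egorov's theorem, the convergence in (9) is uniform on a relatively compact set $E$ of positive measure in one chart. Applying (5) to each $\chi_\alpha$ shows that the convergence holds at every point of the component. So each component either consists entirely of stable pairs, or contains stable pairs only over a null set of real costs. There are finitely many components, which proves the claim.

**3. Varying the cost is two-transitive.** Let $\mathcal V$ be one of the finitely many connected components of
$$\{w\in\mathbb C^m:\ F(x_0,w)=0,\ \nabla_wF(x_0,w)\ne0\}.$$
It is a complex manifold of dimension $m-1\ge1$. Hence the manifold of pairs $w\ne w'$ in $\mathcal V$ is connected.

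For such a pair, the linear map $\theta\mapsto(Rw+\ell,\,Rw'+\ell)$ is onto $\mathbb C^{2m}$, because a symmetric matrix can send $w-w'$ to any vector. The costs for which both points are critical therefore form a subspace of codimension $2(m-1)$. These subspaces form a vector bundle over the manifold of pairs, and its total space is connected.

Remove the zero set of $\Delta(x_0,\theta)$ and of the two Jacobians. The complement of the zero set of a holomorphic function in a connected complex manifold is connected or empty. Hence any two elements of
$$\mathcal P=\{(\theta,w,w'):\ \theta\in\Omega,\ w,w'\in Z_\theta\cap\mathcal V,\ w\ne w'\}$$
are joined by a path in $\mathcal P$.

**4. A moving constraint creates a branch point.** Suppose $\mathcal V$ contains a curved point at which $\nabla_xF\ne0$. We construct $(\theta',w^+,w^-)\in\mathcal P$ such that a loop in $x$ takes $w^+$ to $w^-$.

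Center affine coordinates $w=(\tilde w,w_m)$ at this point, with tangent plane $w_m=0$. Put $x=x_0+\tau e$, where $e^\top\nabla_xF\ne0$. The surface $F=0$ is locally a graph $w_m=\varphi(\tilde w,\tau)$. At the origin,
$$\varphi=0,\qquad\nabla_{\tilde w}\varphi=0,\qquad\partial_1^2\varphi\ne0,\qquad\partial_\tau\varphi\ne0.$$
Let $\theta_s$ be the cost $w_1w_m-sw_1+\frac12\sum_{1<j<m}w_j^2$. Its critical points on the graph solve
$$\varphi+w_1\partial_1\varphi=s,\qquad w_j+w_1\partial_j\varphi=0\quad(1<j<m). \tag{10}$$

At the origin, with $s=0$, the Jacobian of (10) in $(\tau,w_2,\dots,w_{m-1})$ is invertible. So for every cost near $\theta_0$, the critical pairs $(\tau,w)$ in a fixed neighborhood of the origin form one holomorphic curve, parametrized by $w_1$ in a fixed disc.

At $\tau=0$, the last equations in (10) give $w_j=O(w_1^2)$. The first then becomes
$$\tfrac32\,\partial_1^2\varphi(0)\,w_1^2+O(w_1^3)=s.$$
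For small $s\ne0$ it has two simple roots near $0$, which give two nondegenerate critical points in $\mathcal V$. They persist as $w^+$ and $w^-$ for some $\theta'\in\Omega$ close to $\theta_s$.

Both points lie on the curve for $\theta'$. On its parameter disc, $\Delta\mathcal J$ is holomorphic and is nonzero at $w^\pm$. Join these two points by a path avoiding its zeros. Along this path, $x=x_0+\tau e$ traces the required loop.

**5. The critical points span.** Suppose $\mathcal V$ contains a curved point. We claim that $Z_\theta\cap\mathcal V$ affinely spans $\mathbb C^m$ for almost every real $\theta$.

In suitable affine coordinates the surface is locally $w_m=\|\tilde w\|^2+O(\|\tilde w\|^3)$. Under the rescaling $(\tilde w,w_m)\mapsto(\tilde w/\varepsilon,w_m/\varepsilon^2)$, it converges smoothly on compact sets to the paraboloid $w_m=\|\tilde w\|^2$. On the paraboloid, the cost $\frac12w_m^2-\sum_{j<m}jw_j^2$ restricts to
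$$\tfrac12\|\tilde w\|^4-\sum_{j<m}jw_j^2.$$
This function has critical points at $0$ and at $\pm\sqrt j\,e_j$. Its Hessian at $0$ is diagonal with entries $-2i$. At $\pm\sqrt j\,e_j$ it is diagonal with entries $4j$ and $2(j-i)$ for $i\ne j$. So all these points are nondegenerate. The corresponding points $0$ and $(\pm\sqrt j\,e_j,\,j)$ affinely span $\mathbb R^m$.

Nondegeneracy and spanning persist for small $\varepsilon$, and under a small change of the cost into $\Omega$. Failure to span is locally the vanishing of holomorphic minors. It therefore defines a proper analytic subset of the connected set $\Omega$, whose real points have measure zero.

**6. Conclusion.** Discard the null set of real costs with $\Delta(\cdot,\theta)\equiv0$. Discard also the null sets of Steps 2 and 5, for all rational $x_0$ and all $\mathcal V$.

Let $\pi$ be as in the theorem, with $w=\pi-u_d$ nonconstant on the ball. Its multiplier is nonnegative, so $R+\nu\nabla_w^2F$ is positive definite on the tangent space. Hence $w(x)$ is a nondegenerate solution and is analytic. Choose a rational $x_0$ in the ball with $\Delta(x_0,\theta)\ne0$ and $Dw(x_0)\ne0$. Let $\mathcal V$ be the component containing $w(x_0)$.

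Some curved point of $\mathcal V$ near $w(x_0)$ has $\nabla_xF\ne0$. Otherwise, the local graph $w_m=\varphi(\tilde w,x)$ would satisfy $\nabla_x\varphi(\cdot,x_0)\equiv0$. Differentiating the critical point equation on the graph would then give $Dw(x_0)=0$. So Step 4 applies.

Let $I\subset Z_\theta$ be the orbit of $w(x_0)$ under loops in $x$. It is stable. Suppose some $w'\in Z_\theta\cap\mathcal V$ lies outside $I$. By Step 3, a path in $\mathcal P$ joins $(\theta,w(x_0),w')$ to $(\theta',w^+,w^-)$. By Step 2, it transports $I$ to a stable set, which contains $w^+$ but not $w^-$. This contradicts Step 4.

Hence $I\supset Z_\theta\cap\mathcal V$, and $I$ spans by Step 5. The germs $u_d+w(\cdot)$, for $w\in I$, are continuations of $\pi$. They span near $x_0$, and in particular at points outside $\Sigma$. The paths reaching these points can be perturbed to avoid $\Sigma$. Thus $\pi$ is self-exciting. ∎

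### A.6 Proof of Corollary 8

Strict feasibility and strong convexity make $\pi$ continuous on $\overline{\mathcal X}$. It is algebraic by Example 2. Let $\bar u=u_d-R^{-1}\ell$ be the unconstrained minimizer.

**(a)** Put $\sigma=\sqrt{y^\top Gy}$ and
$$F=\sigma^2-(\xi^\top y)^2=(\sigma+\xi^\top y)(\sigma-\xi^\top y).$$
On the boundary of the feasible set the second factor equals $2\sigma>0$, so the constraint is locally $F\le0$. The first factor has nonzero gradient there, by convexity and strict feasibility. On the tangent space, $\nabla_u^2F=2\sigma\nabla_u^2\sigma$. This is positive definite: the Hessian of $\sigma$ in $y$ vanishes only along $y$, and variations of $u$ leave the last coordinate of $y$ fixed. So every boundary point is curved.

Suppose $\pi-u_d$ is nonconstant. The constraint is active on the nonempty open set $O=\{x\in\mathcal X:\pi(x)\ne\bar u(x)\}$. If $\pi-u_d$ were locally constant on $O$, one of its level sets would be nonempty, open and closed in $\mathcal X$. This is impossible because $\mathcal X$ is connected. So Theorem 7 applies on some ball in $O$.

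**(b)** Let $b$ consist of the first $m$ entries of $\xi$. By stationarity, $\pi-\bar u$ is a multiple of $R^{-1}b$, also when the constraint has a slack variable. If $b\equiv0$, then $\pi=\bar u$. Otherwise, the vanishing of the $2\times2$ minors of $[\pi-\bar u~~R^{-1}b]$ persists under continuation. So all branches lie on one line wherever $b\ne0$. ∎

### A.7 Proof of Theorem 9

By Corollary 8, $\pi_1$ is self-exciting for almost every cost. We work on the event that (3) holds and that $\sigma_N\le r_N(C)\|y\|$ on $\overline{\mathcal X}\times\mathbb R^m$. By Lemma 10, this event has probability at least $1-\delta-1/N$.

**1. Feasibility.** By soundness, strict feasibility and compactness, there are $c_1>0$ and uniformly bounded inputs $u^\circ(x)$ with $H(x,u^\circ(x))\le-2c_1$. Consider an episode that starts after $s\ge N$ samples. Suppose inductively that all earlier inputs are bounded by a constant independent of $T$. Then $\beta_s$ is polylogarithmic in $T$.

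Constraint (4) reads $H+e\le0$, where $e=\mu_s-h+\beta_s\sigma_s$. Since $\sigma_s\le\sigma_N$,
$$0\le e\le2\beta_s\sigma_s\le\varepsilon\|y\|,\qquad\varepsilon:=r_N(C).$$
For large $T$, the input $u^\circ(x)$ satisfies (4) with margin $c_1$. The solution $\hat u$ therefore has $J(x,\hat u)\le J(x,u^\circ(x))$. This bounds $\hat u$ by a constant that does not depend on the inductive bound, and so closes the induction. Since $e\ge0$ and $\pi_1$ is sound, (a) follows.

**2. Distance to the oracle.** Fix $x$. Write $b=\nabla_uH$, $u^*=\pi^*(x)$ and $d=\hat u-u^*$. The margin $c_1$ bounds the two multipliers $\hat\nu$ and $\nu^*$ by a constant. The function $e$ is convex in $u$ and lies between $0$ and $\varepsilon(1+\|u\|)$, so it is $\varepsilon$-Lipschitz. Stationarity and complementary slackness give
$$Rd+(\hat\nu-\nu^*)b+\hat\nu\nabla e(\hat u)=0,\qquad(\hat\nu-\nu^*)\big(b^\top d+e(\hat u)\big)\ge0.$$

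If both multipliers vanish, then $d=0$. Otherwise $H\ge-C\varepsilon$ at $\hat u$ or at $u^*$, and comparison with $u^\circ$ shows that $\|b\|\ge c$. The first relation then gives $|\hat\nu-\nu^*|\le C(\|d\|+\varepsilon)$. Multiplying it by $d^\top$ and using the second relation,
$$d^\top Rd\le(\hat\nu-\nu^*)\,e(\hat u)+C\varepsilon\|d\|\le C\varepsilon(\|d\|+\varepsilon).$$
Hence $\|d\|\le C\varepsilon$, which proves (b).

**3. Regret.** For any input $u$, the optimality conditions of the oracle give
$$J(x,u)-J(x,u^*)=\tfrac12(u-u^*)^\top R\,(u-u^*)-\nu^*(x)H(x,u). \tag{11}$$
If $\nu^*>0$, the unconstrained minimizer violates $H\le0$. Then (4) is active, so $-H(x,\hat u)=e(\hat u)$. Each step after the first episode therefore costs at most $C\varepsilon^2+C\beta_s\sigma_s(x_t,u_t)$.

Let $S_j$ be the posterior covariance matrix of the points of episode $j$, given the earlier episodes. Put $g_j=\log\det(I+S_j/\lambda)$, so that $\sum_jg_j=\Gamma_T$. At most $\Gamma_T$ episodes have $g_j>1$. These episodes and the first one cost $O(N)$ each.

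In every other episode, $\operatorname{tr}S_j\le\lambda(e^{g_j}-1)\le2\lambda g_j$. By Cauchy–Schwarz, the sum of $\sigma_s(x_t,u_t)$ over those episodes is at most $\sqrt{2\lambda T\Gamma_T}$. Therefore
$$\mathrm{Reg}_T\le CN(1+\Gamma_T)+CT\varepsilon^2+C\beta_T\sqrt{T\Gamma_T}.$$
With $N=\lceil\sqrt T\rceil$, this proves (c).

**4. Lower bound.** Let $h'=h+c_2T^{-1/2}k(x,0)$, which has norm at most $B$ for large $T$. For any algorithm, the laws of the interaction under $h$ and $h'$ have Kullback–Leibler divergence at most $c_2^2/(2\varsigma^2)$. For small $c_2$, their total variation distance is at most $1/8$.

Under $h$, the algorithm thus satisfies all the constraints of $h'$ with probability at least $5/8$. On this event, $H(x_t,u_t)\le-cT^{-1/2}$ for every $t$. By (11),
$$\mathrm{Reg}_T\ge cT^{-1/2}\sum_{t\le T}\nu^*(x_t).$$
By the law of large numbers, the sum is at least $cT$ with probability tending to one. ∎
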